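# HOW FAR RISK DETERMINES UTILITY UNDER STOCHASTIC AMBIGUITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that a utility function and a model of stochastic ambiguity together generate a risk quantifier through a one-dimensional minimization. This article examines how far that passage can be reversed. The utility is never unique: it has an explicit one-parameter deformation for which a change in the ambiguity compensates exactly. On an atomless probability space this is sharp. For every finite, strictly increasing utility we construct an example in which the risk determines the utility up to that parameter. The same holds for every finite-valued ambiguity model if the optimal write-offs are known too. Existence fails as well. On an atomless space, a mixture of superquantiles can be generated if and only if its mixing measure has an atom at a positive level, and neither expectiles nor mean-semideviations can be generated.

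**Keywords:** *risk quantification, regret quantification, stochastic ambiguity, optimized certainty equivalents, identification of utility, superquantiles*

## 1 From utility to risk, and back

A decision maker may be cautious because large losses hurt disproportionately, or because their probabilities are not trusted. Utility functions express the first motive, and penalized collections of probability measures express the second. Rockafellar [13, Theorem 4] combined the two in one formula for risk. Can every risk quantifier be explained by that formula? When one can, does it reveal how much of the caution is due to utility?

We work in $\mathcal L^2=\mathcal L^2(\Omega,\mathcal F,P_0)$, with $\mathcal P_0$ the set of probability densities in $\mathcal L^2$. From Section 3 on, $P_0$ is atomless. A *risk quantifier* is a lower semicontinuous, convex, nondecreasing functional $\mathcal R:\mathcal L^2\to(-\infty,\infty]$ with $\mathcal R(C)=C$ for constants $C$. It then satisfies $\mathcal R(X+C)=\mathcal R(X)+C$. It is *averse* if $\mathcal R(X)>E[X]$ for nonconstant $X$.

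Utility $u$ enters through $v(x)=-u(-x)$. A *regret function* is a lower semicontinuous, convex, nondecreasing $v:\mathbb R\to(-\infty,\infty]$ with $v(0)=0$ and $v(x)>x$ for $x\ne0$.

An *ambiguity quantifier* $\bar{\mathcal R}$ is an averse risk quantifier or the expectation $E$ itself. With $\bar{\mathcal J}$ its conjugate,
$$\bar{\mathcal R}(Y)=\sup\{E[Y\bar Q]-\bar{\mathcal J}(\bar Q)\mid \bar Q\in\operatorname{dom}\bar{\mathcal J}\subset\mathcal P_0\}.\tag{1.1}$$
As in [13], this formula also defines $\bar{\mathcal R}(Y)$ when $Y$ is merely minorized by an element of $\mathcal L^2$. The extension remains monotone and commutes with adding constants.

The pair $(v,\bar{\mathcal R})$ *generates* the functional
$$(\mathcal T_v\bar{\mathcal R})(X)=\min_{C\in\mathbb R}\{C+\bar{\mathcal R}(v(X-C))\}.\tag{1.2}$$
By [13, Theorems 3 and 4], the minimum is attained and $\mathcal T_v\bar{\mathcal R}$ is an averse risk quantifier. The minimizers are the *optimal write-offs*, and they form the set $\mathcal S(X)$. Since $v(x)\ge x$ and $\bar{\mathcal R}\ge E$,
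$$\mathcal T_v\bar{\mathcal R}\ge\bar{\mathcal R},\qquad \mathcal T_v\bar{\mathcal R}\ge\mathcal T_vE.\tag{1.3}$$

Without ambiguity, our questions are well understood. The functional $\mathcal T_vE$ is the optimized certainty equivalent of Ben-Tal and Teboulle [4], who showed how to recover $v$ from it. Blier-Wong, Lauzier and Van Oosten [5] have recently axiomatized it. Embrechts, Mao, Wang and Wang [6] showed, under a continuity condition, that coherent risks obtained by minimizing an expected loss over one parameter are of superquantile type.

With ambiguity, the work known to us goes in the forward direction. Bartl, Drapeau and Tangpi [2] dualized and computed (1.2), and Jin, Laeven, den Hertog and Ben-Tal [9] studied the case of two layers of $\phi$-divergences. For the variational preferences underlying (1.2), Maccheroni, Marinacci and Rustichini [12] identify utility by means of objective lotteries. Strzalecki [16] noted that without such lotteries an entropic penalty is indistinguishable from a change of utility. That observation concerns the ordering given by $\bar{\mathcal R}(v(X))$ for one penalty. Ours will concern the values of (1.2) for all penalties.

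Section 2 shows that every $v$ in (1.2) can be replaced by each member of an explicit curve of regret functions. Section 3 shows that, when $v$ is finite and strictly increasing, no other replacement works for all $\bar{\mathcal R}$. Section 4 shows that familiar sublinear risk quantifiers lie outside the reach of (1.2), whatever $v$ and $\bar{\mathcal R}$ may be.

## 2 Is the utility ever unique?

For a regret function $v$, let $v'$ be the right derivative, taken to be $\infty$ from the right endpoint $e\in[0,\infty]$ of $\operatorname{dom}v$ onward. Then $v(x)=\int_0^xv'$, with $0\le v'<1$ on $(-\infty,0)$ and $v'>1$ on $(0,\infty)$. The right-continuous function
$$g_v=\frac1{v'}-1\tag{2.1}$$
therefore determines $v$. It is positive on $(-\infty,0)$ and negative on $(0,\infty)$.

Put $v_0=v$, and for $\lambda\in(0,1)$ define
$$v_\lambda(x)=\int_0^x\frac{v'(s)}{1-\lambda+\lambda v'(s)}\,ds,\qquad\text{so that}\qquad g_{v_\lambda}=(1-\lambda)g_v.\tag{2.2}$$
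The integrand means $1/\lambda$ where $v'=\infty$. The map $t\mapsto t/(1-\lambda+\lambda t)$ is increasing and fixes $0$ and $1$. Hence $v_\lambda$ is a regret function with Lipschitz constant $1/\lambda$. Different values of $\lambda$ give different functions.

We say that $v$ and $\tilde v$ are *in the same family* if $g_{\tilde v}=cg_v$ for some $c>0$. Equivalently, one of them is obtained from the other by (2.2).

**Theorem 1: trading utility for ambiguity.** *For every regret function $v$ and $\lambda\in(0,1)$ there is a regret function $w$ such that*
$$\mathcal T_v\bar{\mathcal R}=\mathcal T_{v_\lambda}(\mathcal T_w\bar{\mathcal R})\quad\textit{for every ambiguity quantifier }\bar{\mathcal R}.\tag{2.3}$$
*Every write-off that is optimal for $(v,\bar{\mathcal R})$ is optimal for $(v_\lambda,\mathcal T_w\bar{\mathcal R})$.*

**Proof.** The functions $v$ and $v_\lambda$ are constant on the same left half-line, if any, and $v_\lambda$ is strictly increasing beyond it. We can therefore define $w$ on the range of $v_\lambda$ by
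$$w(v_\lambda(x))=v(x).\tag{2.4}$$
If $y_0=\inf v_\lambda$ is finite, then so is $\inf v$, because $v'\le v_\lambda'$ on the negative axis. In that case put $w(y)=\inf v+(1-\lambda)(y-y_0)$ for $y\le y_0$.

The function $w$ is lower semicontinuous, and continuous inside its domain. Where $0<v'(x)<\infty$, its right derivative at $v_\lambda(x)$ is
$$p(x)=1-\lambda+\lambda v'(x).$$
These slopes are nondecreasing and at least $1-\lambda$. They are below $1$ on the negative axis and above $1$ on the positive axis. Thus $w$ is a regret function, and $p(x)\in\partial w(v_\lambda(x))$ for all $x<e$.

We claim that
$$(1-\lambda)D+w\big(v_\lambda(x+\lambda D)-D\big)\ge v(x)\quad\text{for all }x,D\in\mathbb R.\tag{2.5}$$
For $x<e$, the subgradient inequalities for $w$ and $v_\lambda$, together with $p(x)v_\lambda'(x)=v'(x)$, give
$$w\big(v_\lambda(x+\lambda D)-D\big)\ge v(x)+p(x)\big(\lambda v_\lambda'(x)-1\big)D=v(x)-(1-\lambda)D.$$
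The case $x=e$ follows because the left side of (2.5) is nondecreasing in $x$ and $v(e)=\lim_{x\uparrow e}v(x)$. For $x>e$ we have $v_\lambda'(x)=1/\lambda$, so $v_\lambda(x+\lambda D)-D\ge v_\lambda(x)$ and both sides are $\infty$.

Since $v_\lambda(X-C)\in\mathcal L^2$, the right side of (2.3) at $X$ is the minimum over $(C,D)$ of
$$C+D+\bar{\mathcal R}\big(w(v_\lambda(X-C)-D)\big).$$
By (2.5) with $x=X-C-\lambda D$, this expression is at least
$$(C+\lambda D)+\bar{\mathcal R}(v(X-C-\lambda D))\ge(\mathcal T_v\bar{\mathcal R})(X).$$
By (2.4), equality holds when $D=0$ and $C$ is optimal for $(v,\bar{\mathcal R})$. □

For instance, $v(x)=e^x-1$ generates the log-exponential risk with no ambiguity at all. The same risk is generated, with suitable ambiguity, by each of the functions
$$v_\lambda(x)=\lambda^{-1}\log(1-\lambda+\lambda e^x).$$

Theorem 1 also gives a reduction that we will use repeatedly. A generating pair can always be replaced by one whose regret function is Lipschitz, without leaving its family or losing any optimal write-off.

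## 3 How much of the utility can be recovered?

The function $g_v$ matters because, in regular situations, $E[Q\,g_v(X-C)]=0$ for every subgradient $Q$ of the risk at $X$ and every optimal write-off $C$. The next lemma makes this precise. We write $v'_-$ for the left derivative.

**Lemma 1.** *Let $\mathcal R=\mathcal T_v\bar{\mathcal R}$ and $X\in\mathcal L^2$.*

(a) *Suppose $v(X)\in\mathcal L^2$, $\bar Q\in\partial\bar{\mathcal R}(v(X))$, $H\in\partial v(X)$ almost surely, and $Q=H\bar Q\in\mathcal P_0$. Then $0\in\mathcal S(X)$ and $Q\in\partial\mathcal R(X)$. If $\bar Q$ gives positive mass to $\{X=0,\ H=1\}$, then $\mathcal S(X)=\{0\}$.*

(b) *Suppose $v$ is Lipschitz, $Q\in\partial\mathcal R(X)$ and $C\in\mathcal S(X)$. If $v$ is constant on $(-\infty,x_0]$, then $Q=0$ on $\{X-C<x_0\}$. If $v$ is strictly increasing, put $Y=v(X-C)$ and $B_m=\{|X-C|>m\}$. Provided that $\bar{\mathcal R}(Y+1_{B_m})\to\bar{\mathcal R}(Y)$ as $m\to\infty$, which is automatic for bounded $X$, one has*
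$$E\big[Q/v'(X-C)\big]\le1\le E\big[Q/v'_-(X-C)\big].\tag{3.1}$$

**Proof.** In (a), for any $X'\in\mathcal L^2$ and $C\in\mathbb R$,
$$\begin{aligned}C+\bar{\mathcal R}(v(X'-C))&\ge C+\bar{\mathcal R}(v(X))+E\big[\bar Q\,(v(X'-C)-v(X))\big]\\&\ge\bar{\mathcal R}(v(X))+E[Q(X'-X)].\end{aligned}$$
This gives the first two claims. Under the extra condition, the second inequality is strict for $X'=X$ and $C\ne0$, because $v(-C)>-C$.

In (b), every $Z\in\mathcal L^2$ satisfies
$$E[QZ]\le\mathcal R(X+Z)-\mathcal R(X)\le\bar{\mathcal R}(v(X+Z-C))-\bar{\mathcal R}(v(X-C)).\tag{3.2}$$
Taking $Z=\max\{0,x_0-(X-C)\}$ proves the first claim.

For the second, let $A_m$ be the complement of $B_m$. For small $|t|$, put $Z_t=v^{-1}(Y+t)-(X-C)$ on $A_m$ and $Z_t=0$ on $B_m$. On $A_m$, the quotient $Z_t/t$ converges boundedly to $1/v'(X-C)$ as $t\downarrow0$, and to $1/v'_-(X-C)$ as $t\uparrow0$.

With $Z=Z_t$, the right side of (3.2) is $\bar{\mathcal R}(Y+t1_{A_m})-\bar{\mathcal R}(Y)$. This is at most $t$ for $t>0$. For $t=-s$ with $0<s<1$, convexity bounds it by $-s+s\delta_m$, where $\delta_m=\bar{\mathcal R}(Y+1_{B_m})-\bar{\mathcal R}(Y)$. Hence
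$$E\big[1_{A_m}Q/v'(X-C)\big]\le1,\qquad E\big[1_{A_m}Q/v'_-(X-C)\big]\ge1-\delta_m.$$
Monotone convergence yields (3.1). □

**Theorem 2: recovery from risk and write-offs.** *Let $v$ be finite and strictly increasing, and let $\bar{\mathcal R}$ be finite on $\mathcal L^2$. Suppose another pair $(\tilde v,\tilde{\mathcal R})$, not subject to these restrictions, generates the same risk quantifier $\mathcal R$. If the two pairs share an optimal write-off for each $X$ taking three values, then $v$ and $\tilde v$ are in the same family.*

**Proof.** By Theorem 1 we may take $\tilde v$ to be Lipschitz. Fix points $x_1<0<x_2$ at which $\tilde v$ is differentiable, and put $x_3=0$. Let $H_1=v'(x_1)$, $H_2=v'(x_2)$ and $H_3=1$. Choose $s\in(0,1)$ with $sH_1+(1-s)H_2=1$, and for $\varepsilon\in(0,1)$ put
$$p=\big((1-\varepsilon)s,\ (1-\varepsilon)(1-s),\ \varepsilon\big).$$

We first find a partition $A_1,A_2,A_3$ of $\Omega$ such that, for $X=\sum_i x_i1_{A_i}$, some $\bar Q\in\partial\bar{\mathcal R}(v(X))$ has $E[\bar Q1_{A_i}]=p_i$ for each $i$.

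Let $U$ be uniform on $(0,1)$. For $t$ in the unit simplex $\Delta\subset\mathbb R^3$, let $A_i(t)$ be the events that $U$ falls in consecutive intervals of lengths $t_i$. Let $X_t$ be the corresponding variable, and put
$$\Gamma(t)=\big\{(E[\bar Q1_{A_i(t)}])_{i=1}^3\ \big|\ \bar Q\in\partial\bar{\mathcal R}(v(X_t))\big\}\subset\Delta.$$
Being finite and lower semicontinuous, $\bar{\mathcal R}$ is continuous. Its subdifferential is thus nonempty-valued, convex-valued and locally bounded, with strong-weak sequentially closed graph. Since $t\mapsto1_{A_i(t)}$ is continuous in $\mathcal L^2$, the mapping $\Gamma$ has nonempty convex values and closed graph.

Kakutani's theorem gives a fixed point $(t,\pi)$ of
$$(t,\pi)\mapsto\Big(\operatorname*{argmax}_{t'\in\Delta}\langle t',p-\pi\rangle\Big)\times\Gamma(t).$$
Let $\eta=\max_i(p_i-\pi_i)$. If $t_i>0$, then $p_i-\pi_i=\eta$. If $t_i=0$, then $\pi_i=0$, so $p_i-\pi_i>0$. The three differences sum to zero, so $\eta>0$ is impossible. Hence $\pi=p$, as required.

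Apply Lemma 1(a) with $H=\sum_iH_i1_{A_i}$. It gives $Q=H\bar Q\in\partial\mathcal R(X)$ and $\mathcal S(X)=\{0\}$. By hypothesis, $0$ is then optimal for $(\tilde v,\tilde{\mathcal R})$ as well.

Now apply Lemma 1(b) to that pair. Since $E[Q1_{A_1}]>0$ and $x_1$ can be arbitrarily negative, $\tilde v$ is strictly increasing. Letting $\varepsilon\to0$ in (3.1), we get
$$sH_1\,g_{\tilde v}(x_1)+(1-s)H_2\,g_{\tilde v}(x_2)=0.$$
The same equation holds for $g_v$ by the choice of $s$. Therefore $g_{\tilde v}(x_1)/g_v(x_1)=g_{\tilde v}(x_2)/g_v(x_2)$. As $x_1$ and $x_2$ vary independently, this ratio must be a positive constant off a countable set. Right continuity completes the proof. □

Finiteness of $\bar{\mathcal R}$ cannot be omitted: for $\bar{\mathcal R}=\sup$, every $v$ gives the risk $\sup X$, with $\sup X$ as an optimal write-off for bounded $X$. The hypothesis on write-offs cannot be omitted either, as the end of Section 4 will show. For a suitable choice of ambiguity, however, the risk values alone suffice.

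**Theorem 3: sharpness of the trade.** *Let $v$ be finite and strictly increasing. There is a finite, law-invariant, averse $\bar{\mathcal R}$ such that every pair generating $\mathcal T_v\bar{\mathcal R}$ has its regret function in the family of $v$.*

*Moreover, a regret function $\tilde v$ can generate all the risk quantifiers that $v$ can generate if and only if $\tilde v=v_\lambda$ for some $\lambda\in[0,1)$.*

**Proof.** The plan is to create a single point at which the risk has a very large subdifferential.

*The point.* Normalize $e^{-x^2}(1+v(x^2))^{-2}$ to a probability density on each half-line. Let $X_0$ have the mixture of these two densities, with weight $\omega$ on the positive side. Then $v(K|X_0|)\in\mathcal L^2$ for all $K>0$, so $X_0$, $Y_0=v(X_0)$ and $v'(X_0)$ belong to $\mathcal L^2$. Put
$$f(x)=1+\tfrac18\big(\tanh x-E[\tanh X_0]\big).$$
The number $E[f(X_0)v'(X_0)]$ is continuous in $\omega$. It is below $1$ at $\omega=0$ and above $1$ at $\omega=1$. Fix $\omega\in(0,1)$ making it equal to $1$. Then $X_0$ has an almost everywhere positive density. Since $v$ and $f$ are strictly increasing, $\kappa=E[Y_0(f(X_0)-1)]>0$.

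*The ambiguity.* Define $\bar{\mathcal R}$ by (1.1) with
$$\bar{\mathcal J}(\bar Q)=\max\Big\{0,\ \sup_{Y\sim Y_0}E[Y(\bar Q-1)]-\tfrac\kappa2\Big\}\quad\text{for }\bar Q\in\mathcal P_0,\ \tfrac12\le\bar Q\le\tfrac32,$$
and $\bar{\mathcal J}=\infty$ elsewhere. Here $\sim$ is equality in law.

This $\bar{\mathcal R}$ is a finite risk quantifier. It is averse, because $\bar{\mathcal J}$ vanishes at all densities uniformly close to $1$. It is law-invariant by the Hardy–Littlewood formula [7]. That formula says that $\sup_{Y\sim Y_0}E[Y\bar Q]$ is the integral of the product of the two quantile functions, a value attained when $Y$ and $\bar Q$ are comonotone.

For every $\bar Q$ we have $E[Y_0\bar Q]-\bar{\mathcal J}(\bar Q)\le E[Y_0]+\kappa/2$. Equality holds when $\bar Q\in\operatorname{dom}\bar{\mathcal J}$ is a nondecreasing function of $X_0$ with $E[Y_0(\bar Q-1)]\ge\kappa/2$. All such $\bar Q$ therefore belong to $\partial\bar{\mathcal R}(Y_0)$.

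Let $\varphi$ be a compactly supported $C^1$ function with
$$E[\varphi(X_0)]=E[\varphi(X_0)v'(X_0)]=0.\tag{3.3}$$
For small $|\varepsilon|$, the density $(f+\varepsilon\varphi)(X_0)$ is of the kind just described. With $\mathcal R=\mathcal T_v\bar{\mathcal R}$, Lemma 1(a) gives
$$Q_\varepsilon=(f+\varepsilon\varphi)(X_0)\,v'(X_0)\in\partial\mathcal R(X_0).$$

*The competitors.* Suppose $\mathcal R=\mathcal T_{\tilde v}\tilde{\mathcal R}$, where we may take $\tilde v$ Lipschitz. Fix a write-off $C$ optimal for this pair at $X_0$, and put $Y=\tilde v(X_0-C)$. Since $Q_0>0$ and $X_0$ is unbounded below, Lemma 1(b) shows that $\tilde v$ is strictly increasing.

We check the proviso in that lemma. For $\theta\in(0,\tfrac12)$, convexity gives
$$0\le\tilde{\mathcal R}(Y+1_{B_m})-\tilde{\mathcal R}(Y)\le\theta\big[\tilde{\mathcal R}(2Y)-2\tilde{\mathcal R}(Y)\big]+\theta\,\tilde{\mathcal R}(1_{B_m}/\theta).$$
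By (1.3), $\tilde{\mathcal R}\le\mathcal R\le\bar{\mathcal R}(v(\cdot))$. Since $2Y\le K|X_0|+K$ for some $K$, the bracket is finite. The last term is at most $\frac32\theta\,v(1/\theta)P_0(B_m)$. Letting $m\to\infty$ and then $\theta\to0$ verifies the proviso.

Because $X_0$ has a density, the two sides of (3.1) agree. Thus
$$E[(f+\varepsilon\varphi)(X_0)\,r(X_0)]=1,\qquad\text{where }r(x)=v'(x)/\tilde v'(x-C).$$
Consequently $E[\varphi(X_0)r(X_0)]=0$ whenever (3.3) holds. A linear functional that vanishes on the common kernel of two others is a linear combination of them. As $r$ is locally bounded, it follows that $r=c+dv'$ almost everywhere for some constants $c,d$.

The case $\varepsilon=0$ gives $c+d=1$. Dividing by $v'$, we obtain
$$g_{\tilde v}(x-C)=c\,g_v(x)\quad\text{for almost every }x.$$
Comparing signs forces $c>0$ and $C=0$. This proves the first assertion.

In the second assertion, sufficiency is Theorem 1. For necessity, the example gives $g_{\tilde v}=cg_v$. If $c>1$, then $\tilde v(x)>v(x)$ for all $x\neq0$. For a two-valued $X$ and any $\tilde{\mathcal R}$, we would then have
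$$(\mathcal T_{\tilde v}\tilde{\mathcal R})(X)\ge(\mathcal T_{\tilde v}E)(X)>(\mathcal T_vE)(X),$$
so $\tilde v$ could not generate $\mathcal T_vE$. Hence $c\le1$, and $\tilde v=v_{1-c}$. □

These ideas also decide when ambiguity of divergence type can be absorbed into ordinary expected utility. Such ambiguity has the form $\mathcal T_wE$, whose penalty is the divergence $E[w^*(\bar Q)]$. A similar question for second-order expected utility is considered by Hashidate [8].

**Theorem 4: merging two layers.** *Let $v$ and $w$ be finite, strictly increasing regret functions. Then $\mathcal T_v(\mathcal T_wE)=\mathcal T_zE$ for some regret function $z$ if and only if, for some $\lambda\in(0,1)$,*
$$w'(v(x))\,\big(1-\lambda v'(x)\big)=1-\lambda\quad\textit{for all }x.\tag{3.4}$$
*In that case $z=w\circ v$ and $v=z_\lambda$.*

**Proof.** For $z=w\circ v$, equation (3.4) reads $w'(v(x))=1-\lambda+\lambda z'(x)$, which is equivalent to $v=z_\lambda$. When it holds, the calculation proving (2.5) and (2.3) applies to $z$ and $w$ unchanged.

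Conversely, suppose $\mathcal T_v(\mathcal T_wE)=\mathcal T_zE$. We use the rare-event device of [4]. Put $G(C,D;y)=C+D+w(v(y-C)-D)$, so that $G(C,D;y)\ge y$. For $X=x1_B$ with $P_0(B)=\varepsilon$, the two-layer risk is
$$\min_{C,D}\{(1-\varepsilon)G(C,D;0)+\varepsilon G(C,D;x)\}\le\varepsilon\, w(v(x)).$$
Along minimizers, therefore, $G(C,D;0)\to0$ as $\varepsilon\to0$. This quantity is the sum of the nonnegative terms $v(-C)+C$ and $w(y)-y$, where $y=v(-C)-D$. Hence $(C,D)\to(0,0)$, and the risk divided by $\varepsilon$ tends to $w(v(x))$.

The same reasoning with one layer, using lower semicontinuity, shows that $(\mathcal T_zE)(X)/\varepsilon\to z(x)$. Thus $z=w\circ v$.

For bounded $X$, taking $D=0$ now shows that each write-off optimal for $(z,E)$ is optimal for $(v,\mathcal T_wE)$. Theorem 2 gives $g_v=cg_z$. Since $z'>v'$ on $(0,\infty)$, we have $c<1$, so $v=z_{1-c}$. □

For the entropic penalty of [16], corresponding to $w(y)=e^y-1$, equation (3.4) is a linear differential equation for $e^v$. Its solutions with $v(0)=0$ are $v(x)=\log(1-\lambda+\lambda e^{x/\lambda})$, and the resulting risk is $\lambda\log E[e^{X/\lambda}]$. With any other finite, strictly increasing $v$, that penalty produces a risk that no expected regret can reproduce.

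## 4 Which risks come from utility?

Every averse $\mathcal R$ has the form $\min_C\{C+\mathcal V(X-C)\}$ for some regret quantifier in the general sense of [13, 15], for instance $\mathcal V=\max\{0,2\mathcal R\}$. The issue is whether $\mathcal V$ can have the form $\bar{\mathcal R}(v(\cdot))$. We treat sublinear $\mathcal R$ only.

The superquantile at level $\alpha\in(0,1)$ is $\bar q_\alpha(X)=\min_C\{C+(1-\alpha)^{-1}E[\max\{0,X-C\}]\}$. Put $\bar q_0=E$ and $\bar q_1=\sup$. For a probability measure $\mu$ on $[0,1]$, the mixture $\int\bar q_\alpha\,d\mu(\alpha)$ is a sublinear risk quantifier, averse unless $\mu=\delta_0$. It has the standard representation [1, 7, 10]
$$\mathcal R_h(X)=I\big(h(P_0[X>\cdot\,])\big),\qquad I(F)=\int_0^\infty F(s)\,ds-\int_{-\infty}^0(1-F(s))\,ds,\tag{4.1}$$
where $h(0)=0$ and $h(t)=\int\min\{1,t/(1-\alpha)\}\,d\mu(\alpha)$ for $t>0$.

Every concave nondecreasing $h$ with $h(0)=0$ and $h(1)=1$ arises in this way. An atom of $\mu$ at $\alpha\in(0,1)$ corresponds to a corner of $h$ at $1-\alpha$. An atom at $1$ corresponds to $h(0+)>0$.

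For $0\le a<1<b<\infty$, put
$$\ell(x)=\max\{ax,bx\},\qquad\gamma(s)=\min\{bs,\ 1-a+as\}.$$
The corner of $\gamma$ is at $s_0=(1-a)/(b-a)\in(0,1)$. We have
$$\mathcal T_\ell\mathcal R_h=\mathcal R_{\gamma\circ h}.\tag{4.2}$$
For $a=0$, compare the Choquet expected shortfall of Liu, Mao and Wang [11].

To verify (4.2), let $F(s)=h(P_0[X>s])$. A change of variables gives $C+\mathcal R_h(\ell(X-C))=I(F_C)$, where $F_C=1-a+aF$ to the left of $C$ and $F_C=bF$ to the right. Always $F_C\ge\gamma\circ F$, with equality almost everywhere if $F$ crosses the level $s_0$ at $C$. If there is no crossing, then $F\ge s_0$ everywhere and both sides of (4.2) are $\infty$.

The same calculation applies to a probability vector $\bar P$ on the cells of a finite partition. For $X$ constant on the cells,
$$\begin{aligned}\rho_{\bar P}(X)&:=\min_C\{C+E_{\bar P}[\ell(X-C)]\}=I\big(\gamma(\bar P[X>\cdot\,])\big)\\&=\max\Big\{\textstyle\sum_iq_iX_i\ \Big|\ a\bar P\le q\le b\bar P,\ \sum_iq_i=1\Big\},\end{aligned}\tag{4.3}$$
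the last equality being linear programming duality.

**Lemma 2.** *If a sublinear $\mathcal R$ is generated by some pair, there are numbers $0\le a<1<b<\infty$ with the following property. For each finite partition into cells of positive probability, and each $X$ constant on the cells, there is $\bar P$ such that $\rho_{\bar P}\le\mathcal R$ on all variables constant on the cells, with equality at $X$.*

**Proof.** By Theorem 1, write $\mathcal R=\mathcal T_v\bar{\mathcal R}$ with $v$ Lipschitz. Let $a$ and $b$ be the limiting slopes of $v$ at $-\infty$ and $\infty$. As $t\uparrow\infty$, the quotient $v(tx)/t$ increases to $\ell(x)$.

On variables constant on the cells, $\bar{\mathcal R}(tY)/t$ increases to a finite, sublinear, monotone function that commutes with adding constants. That function equals $\max_{\bar P\in\bar{\mathcal P}}E_{\bar P}[Y]$ for a compact convex set $\bar{\mathcal P}$ of probability vectors. Since $\bar{\mathcal R}$ is $1$-Lipschitz in the supremum norm,
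$$\phi_t(C):=C+t^{-1}\bar{\mathcal R}\big(v(t(X-C))\big)\ \uparrow\ \phi(C):=C+\max_{\bar P\in\bar{\mathcal P}}E_{\bar P}[\ell(X-C)].$$
Each $\phi_t$ is continuous and coercive, with minimum $\mathcal R(tX)/t=\mathcal R(X)$. The sets $\{\phi_t\le\mathcal R(X)\}$ are thus nonempty, compact and nested, so $\min\phi=\mathcal R(X)$. The minimax theorem now gives $\mathcal R(X)=\max_{\bar P\in\bar{\mathcal P}}\rho_{\bar P}(X)$ for every such $X$. □

**Theorem 5: mixtures of superquantiles.** *The mixture $\int\bar q_\alpha\,d\mu(\alpha)$ is generated by some pair $(v,\bar{\mathcal R})$ if and only if $\mu$ has an atom in $(0,1]$.*

**Proof.** Suppose $\mathcal R_h$ is generated. Partition $\Omega$ into $n$ equally likely cells, let $X=i$ on the $i$th cell, and take $\bar P$ from Lemma 2. For every union $A$ of $j$ cells,
$$\gamma(\bar P(A))=\rho_{\bar P}(1_A)\le\mathcal R_h(1_A)=h(j/n).\tag{4.4}$$
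Let $A_j$ be the union of the top $j$ cells. By (4.1) and (4.3), equality at $X$ says that $\sum_j\gamma(\bar P(A_j))=\sum_jh(j/n)$. Hence (4.4) is an equality for each $A_j$.

Let $\bar h_n(j/n)$ be the sum of the $j$ largest components of $\bar P$, and interpolate linearly. Then $\bar h_n$ is concave and nondecreasing, with $\bar h_n(0)=0$ and $\bar h_n(1)=1$. By what was just shown, $h(j/n)=\gamma(\bar h_n(j/n))$.

A subsequence converges pointwise on $[0,1]$, and locally uniformly on $(0,1)$, to a concave nondecreasing $\bar h$. It follows that $h=\gamma\circ\bar h$ on $(0,1)$.

If $\bar h(0+)>0$, then $h(0+)>0$, so $\mu$ has an atom at $1$. Otherwise $\bar h$ is continuous and takes the value $s_0$ at some $t_0\in(0,1)$. Its one-sided slopes there are positive, since $s_0<1$. Therefore
$$h'_-(t_0)=b\,\bar h'_-(t_0)>a\,\bar h'(t_0)=h'(t_0),$$
and $\mu$ has an atom at $1-t_0$.

For the converse, by (4.2) it suffices to write $h=\gamma\circ\bar h$ with $\bar h$ concave and nondecreasing, $\bar h(0)=0$ and $\bar h(1)=1$. There are three cases.

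1. Suppose $h$ has a corner at $t_0\in(0,1)$ and $\beta=h(t_0)<1$. Take $b>1$ and $a=(1-\beta)/(1-\beta/b)$, so that $\gamma(s_0)=\beta$. Put $\bar h=\gamma^{-1}\circ h$. It is concave on each side of $t_0$. It is concave across $t_0$ once $b$ is close enough to $1$ that $h'_-(t_0)/b>h'(t_0)/a$.

2. Suppose $h$ has a corner at $t_0\in(0,1)$ and $h(t_0)=1$. Take $a=0$. Put $\bar h=h/b$ on $[0,t_0]$ and continue it affinely to $\bar h(1)=1$. It is concave for $b>1$ close to $1$.

3. Suppose $h(0+)>0$. Take $a\in(1-h(0+),1)$, and put $\bar h=1-(1-h)/a$ on $(0,1]$. Then $\bar h(0+)>0$. Choose $b$ large enough that $s_0\le\bar h(0+)$. □

In particular, the second-order superquantile $(1-\alpha)^{-1}\int_\alpha^1\bar q_\beta\,d\beta$ of Rockafellar and Royset [14] does not come from ambiguous expected utility, although it is an average of risks that do.

Beyond mixtures, smoothness is an obstruction. Call $\mathcal R$ *differentiable at $1_A$* if there is $Q\in\mathcal P_0$ such that, for every simple $Z$, the function $t\mapsto\mathcal R(1_A+tZ)$ has derivative $E[QZ]$ at $0$.

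**Theorem 6: smoothness as an obstruction.** *If a sublinear risk quantifier is differentiable at two indicator variables, and its values there are distinct and lie in $(0,1)$, then it is not generated by any pair.*

**Proof.** Suppose $\mathcal R$ is generated, with $a,b$ as in Lemma 2. Suppose it is differentiable at $1_A$ with derivative $Q$, and that $0<\mathcal R(1_A)<1$. We show that $\mathcal R(1_A)=bs_0$, a number independent of $A$.

By homogeneity, $E[Q1_A]=\mathcal R(1_A)$. Since $P_0$ is atomless, both $A$ and its complement can be split into two cells of positive $Q$-mass. Let $q$ be the vector of these four masses, and take $\bar P$ from Lemma 2 for $X=1_A$.

The convex function $\rho_{\bar P}$ touches $\mathcal R$ from below at $1_A$, so its only subgradient there is $q$. Thus $q$ is the unique maximizer in (4.3). Each component of $\bar P$ is positive, because $0<q\le b\bar P$.

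By uniqueness, no mass can be moved in either direction between the two cells of $A$. They are therefore both at their upper bounds or both at their lower bounds. The same holds for the complement. The four cells cannot all be at the same kind of bound, since $a<1<b$. Maximality then puts $A$ at its upper bounds and the complement at its lower bounds. Hence $b\bar P(A)+a(1-\bar P(A))=1$, which gives $\bar P(A)=s_0$ and $\mathcal R(1_A)=bs_0$. □

This excludes the mean-semideviations $E[X]+c\,\|\max\{0,X-E[X]\}\|_p$ for $0<c\le1$ and $1\le p\le2$. When $P_0(A)=t\in(0,1)$, the variable $1_A-t$ is bounded away from $0$. These functionals are therefore differentiable at $1_A$, with the nonconstant value $t+c(1-t)t^{1/p}\in(0,1)$.

It also excludes the expectiles [3], defined for $\tau\in(\frac12,1)$ as the solution $C$ of
$$\tau E[\max\{0,X-C\}]=(1-\tau)E[\max\{0,C-X\}].$$
They are linear on a uniform neighborhood of $1_A$, with value $\tau t/(\tau t+(1-\tau)(1-t))$ at $1_A$.

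A last example shows why Theorem 2 needs the write-offs. Take
$$\mathcal R=\tfrac13\big(E+\bar q_{\alpha_1}+\bar q_{\alpha_2}\big),\qquad0<\alpha_1<\alpha_2<1.$$
Case 1 in the proof of Theorem 5 applies at each of the two corners. Each application generates $\mathcal R$ from a finite, strictly increasing $\ell$ and a finite ambiguity quantifier. The ratio $g_\ell(1)/g_\ell(-1)$ is constant on families, and here it equals $-(1-\beta)/\beta$ with $\beta=h(1-\alpha_i)$. Since $h$ is strictly increasing, the two regret functions belong to different families.
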